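\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\res}{\hat{\mathbf{r}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{The grouping effect of correlation based penalties:\\
arbitrary designs and two phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study linear regression with a diverging number of predictors when the Lasso
penalty is combined with a quadratic penalty built from the correlations
$\rho_{ij}$. The purpose of such a penalty is to give similar coefficients to
correlated predictors. For the Elastic Corr-Net (Cnet) and its adaptive version,
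the known grouping inequality assumes that all correlations are equal. We remove
this assumption. On every design with $p\ge9$ predictors, Cnet satisfies
$|\hat\beta_i-\hat\beta_j|\le(1-\rho_{ij})\|\by\|/\lambda_2$, and the power of
$1-\rho_{ij}$ is optimal. We then determine which pair weights
$(1\mp\rho_{ij})^{-\kappa}$ group uniformly in $p$, on the scale of the
coefficients themselves. For $\kappa\le1/2$ the square root law of the Elastic
Net holds. For $1/2<\kappa<3/2$, a range that contains Cnet, this law fails but a
smaller power holds. For $\kappa\ge3/2$ there is no uniform grouping: nearly
identical predictors can receive opposite coefficients of the largest possible
order. The proofs rest on an exact identity for inverse square weights and on a
H\"older estimate valid in every finite metric space.
\end{abstract}

\section{Introduction}
Let the responses $\by\in\mathbb R^n$ follow the linear model
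\begin{equation}
\by=\bX\bb^*+\boldsymbol\varepsilon,\qquad \bX=(\bx_1,\ldots,\bx_p).
\end{equation}
The columns have Euclidean norm $\|\bx_j\|=1$, and $\rho_{ij}=\bx_i^t\bx_j$ is
their empirical correlation. We assume only that $p\ge4$, that $\by\ne0$ and that
$|\rho_{ij}|<1$ for $i\ne j$. All our statements are deterministic, and $p$ may
be arbitrarily large compared with $n$.

The Lasso (Tibshirani 1996) may keep one of two nearly identical predictors and
discard the other. Zou and Hastie (2005) corrected this by adding a ridge term
$\lambda\|\bb\|^2$. Their Elastic Net (Enet) has the \emph{grouping effect}
\begin{equation}\label{ZH}
|\hat\beta_i-\hat\beta_j|\le\frac{\|\by\|}{\lambda}\sqrt{2(1-\rho_{ij})}.
\end{equation}
The strength of (\ref{ZH}) is that the other $p-2$ predictors do not appear in it.

The ridge term makes no use of the correlations. Tutz and Ulbricht (2009)
therefore proposed a penalty that ties $\beta_i$ to $\beta_j$ with weight
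$1/(1-\rho_{ij})$. El Anbari and Mkhadri (2008) combined it with the Lasso to
obtain Cnet, and Daye and Jeng (2009) proposed the related Weighted Fusion.
Following Zou (2006) and Zou and Zhang (2009), El Anbari and Mkhadri (2013) added
adaptive weights to the whole class of Generalized Ridge-Lasso (Gril) estimators.
Their aim was a method that has the oracle property and also keeps or discards
correlated predictors as a group. Their oracle theory assumes a well conditioned
design, so the second claim rests on their Lemma 3.1. For Cnet this lemma gives
\begin{equation}\label{EM}
|\hat\beta_i-\hat\beta_j|\le
\frac{(1-\rho^2)\sqrt{2(1-\rho)}}{2(p+\rho-1)}\,\frac{\|\by\|}{\lambda_2}
\end{equation}
for two coefficients of the same sign, provided that \emph{all} correlations
equal $\rho$.

This assumption excludes the essential difficulty. On a general design the other
predictors pull on $\beta_i$ and $\beta_j$ with different weights. These weights
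are unbounded, and their number diverges. It is therefore not clear that a
correlation based penalty groups as well as a ridge term, or that it groups at
all when $p$ is large.

We answer both questions. First, we prove a sharp and explicit grouping
inequality for Cnet on every design. Second, we place Enet and Cnet in a family
with pair weights $(1\mp\rho_{ij})^{-\kappa}$ and show that its worst case
behaviour changes exactly at $\kappa=1/2$ and $\kappa=3/2$. Cnet does group
uniformly in $p$, but with a worse power than Enet. A penalty that ties
correlated pairs much harder destroys the grouping effect. Third, we prove that
adaptive Cnet (AdaCnet) groups on every design, even when some of its weights are
infinite.

Section 2 introduces the estimators and reviews what is known. Section 3 states
the results, and Section 4 describes the designs that show their sharpness.
Section 5 is a short discussion. The proofs are collected in Section 6.

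\section{Correlation based Gril estimators}
\subsection{A family of doubly regularized estimators}
For $\kappa\ge0$ let
\[
P_\kappa(\bb)=\sum_{i<j}\left\{\frac{(\beta_i-\beta_j)^2}{(1-\rho_{ij})^\kappa}
+\frac{(\beta_i+\beta_j)^2}{(1+\rho_{ij})^\kappa}\right\}=\bb^t\bQ\bb .
\]
Given $\lambda_1\ge0$, $\lambda_2>0$ and weights $\omega_j\in[0,\infty]$, define
\begin{equation}\label{est}
\hat{\bb}=\arg\min_{\bb}\Big\{\|\by-\bX\bb\|^2
+\lambda_1\sum_{j}\omega_j|\beta_j|+\lambda_2P_\kappa(\bb)\Big\},
\qquad \res=\by-\bX\hat{\bb}.
\end{equation}
An infinite weight forces $\beta_j=0$. The minimizer is unique because
\begin{equation}\label{gap}
P_\kappa(\bb)\ge2^{-\kappa}P_0(\bb),\qquad P_0(\bb)=2(p-1)\|\bb\|^2 .
\end{equation}
Unless stated otherwise, all $\omega_j$ equal one. Then $\kappa=0$ is Enet with
$\lambda=2(p-1)\lambda_2$, and $\kappa=1$ is Cnet. Each member of the family is a
Lasso on augmented data and is computed in the same way.

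Changing the sign of a column only changes the sign of its coefficient. Every
bound on $\hat\beta_i-\hat\beta_j$ in terms of $1-\rho_{ij}$ thus gives a bound
on $\hat\beta_i+\hat\beta_j$ in terms of $1+\rho_{ij}$. As in the proofs of
(\ref{ZH}) and (\ref{EM}), we study the minimizer itself, before any rescaling.

\subsection{The scale of the coefficients}
On an orthogonal design all the penalties $P_\kappa$ coincide with a ridge term
of level $2(p-1)\lambda_2$. The counterpart of $\|\by\|/\lambda$ in (\ref{ZH})
is therefore
\[
\Lambda=\frac{\|\by\|}{p\lambda_2}.
\]
\begin{lem}\label{basic}
For all $\kappa$ and all weights, $\|\res\|\le\|\by\|$ and
\[
\max_j|\hat\beta_j|\le\frac{2^\kappa\|\res\|}{p\lambda_2}\le2^\kappa\Lambda,
\qquad P_\kappa(\hat{\bb})\le2^\kappa p^2\Lambda^2 .
\]
\end{lem}
A bound on $|\hat\beta_i-\hat\beta_j|$ improves on the first of these estimates
only if it is small compared with $\Lambda$. Keeping a single term of $P_\kappa$
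gives $|\hat\beta_i-\hat\beta_j|\le p\Lambda\{2(1-\rho_{ij})\}^{\kappa/2}$. For
fixed $\rho_{ij}$ and $\lambda_2$ this becomes useless as $p$ grows, and so does
the bound that follows from $\lambda_2P_\kappa(\hat{\bb})\le\|\by\|^2$.

\subsection{Known grouping properties}
Inequality (\ref{ZH}) is proved by subtracting two optimality conditions. Zhou
(2013) removed the sign condition in its original statement. The same subtraction
treats other losses and other essentially separable penalties (Zwald and
Lambert-Lacroix 2012, Zhang and Jia 2017, Tomo 2024). Bondell and Reich (2008)
obtained exact ties with a nonsmooth penalty that does not depend on the design.

For a general quadratic penalty, the subtraction leaves the term
$\sum_k(Q_{ik}-Q_{jk})\hat\beta_k$. Earlier work removes it by symmetry, as in
(\ref{EM}), or considers a pair with no other neighbours (Li and Li 2008), or
retains it in the bound (Daye and Jeng 2009, Huang et al.\ 2011). We know of no
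result that controls it for singular weights on a general design.

\section{The grouping effect under arbitrary correlations}
\subsection{A grouping inequality for Cnet}
\begin{thm}\label{cnet}
Let $\kappa=1$. For every design, all $\lambda_1\ge0$ and $\lambda_2>0$, and
every $i$,
\begin{align}
\sum_{j\ne i}\left\{\frac{(\hat\beta_i-\hat\beta_j)^2}{(1-\rho_{ij})^2}
+\frac{(\hat\beta_i+\hat\beta_j)^2}{(1+\rho_{ij})^2}\right\}
&\le\frac{2p}{3(p-3)}\,\frac{\|\by\|^2}{\lambda_2^2},\label{A1}\\
\sum_{j\ne i}\left\{\frac{(\hat\beta_i-\hat\beta_j)^2}{1-\rho_{ij}}
+\frac{(\hat\beta_i+\hat\beta_j)^2}{1+\rho_{ij}}\right\}
&\le\frac{8p}{(p-3)^2}\,\frac{\|\by\|^2}{\lambda_2^2}.\label{A2}
\end{align}
In particular, if $p\ge9$, then
\begin{equation}\label{A3}
|\hat\beta_i-\hat\beta_j|\le\frac{\|\by\|}{\lambda_2}\,(1-\rho_{ij}).
\end{equation}
The factor $2p/\{3(p-3)\}$ in (\ref{A1}) cannot be replaced by a number below
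$1/3$. The factor $1-\rho_{ij}$ in (\ref{A3}) cannot be replaced by any function
of $\rho_{ij}$ that is $o(1-\rho_{ij})$.
\end{thm}

\noindent{\bf Remark 1.} In particular, the order $(1-\rho)^{3/2}/p$ in
(\ref{EM}) does not extend to general designs. Inequality (\ref{A2}) says that,
for each $i$, the Enet law
$|\hat\beta_i-\hat\beta_j|=O(\Lambda\sqrt{1-\rho_{ij}})$ holds in mean square
over $j$. We show next that it can fail for an individual $j$.

\subsection{The grouping effect when $p$ diverges}
For $0<t\le1$ define the worst case modulus
\[
\Omega_\kappa(t)=\sup\left\{\frac{|\hat\beta_i-\hat\beta_j|}{\Lambda}:\
1-\rho_{ij}\le t\right\}.
\]
The supremum runs over all $n$, $p$, $\bX$, $\by$, $\lambda_1$, $\lambda_2$ and
all pairs $(i,j)$. The penalty groups uniformly if $\Omega_\kappa(t)\to0$ as
$t\to0$. The following is our main result.

\begin{thm}\label{phase}
\begin{enumerate}
\item[(a)] If $0\le\kappa\le1/2$, then
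$\sqrt{t/2}\le\Omega_\kappa(t)\le9\sqrt t$.
\item[(b)] If $1/2<\kappa<3/2$, there are $0<\alpha_1\le\alpha_2<1/2$ and
$c,C>0$, depending only on $\kappa$, such that
\[
c\,t^{\alpha_2}\le\Omega_\kappa(t)\le C\,t^{\alpha_1}.
\]
\item[(c)] If $\kappa\ge3/2$, then $\Omega_\kappa(t)\ge1$ for every $t$. More
precisely, there are instances with $1-\rho_{ij}\le t$ and
$\hat\beta_i=-\hat\beta_j\ge\Lambda/2$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark 2.} For $\kappa<3/2$ this gives grouped selection. If
$|\hat\beta_i|>\Lambda\,\Omega_\kappa(t)$, then every predictor with
$|\rho_{ij}|\ge1-t$ is selected, with the sign of $\rho_{ij}\hat\beta_i$. The
number and the arrangement of the other predictors play no role.

\medskip
\noindent{\bf Remark 3.} The upper bounds use only that the gradient of the loss
is $-2\bX^t\res$ with $\|\res\|\le\|\by\|$. They hold for every differentiable
convex loss $F(\bX\bb)$ if $\|\by\|$ is replaced by a bound on
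$\|\nabla F\|/2$ at the fitted values. For logistic regression one can take
$\sqrt n/2$.

\subsection{A regularity theorem in arbitrary metric spaces}
The upper bound in Theorem \ref{phase}(b) comes from a result that does not
involve regression. Let $(V,\varrho)$ be a finite metric space, and let $\mu$
give a positive mass to each point. For $q>0$ put
\[
\cL u(x)=\sum_{z\ne x}\frac{u(x)-u(z)}{\varrho(x,z)^q}\,\mu(z).
\]
Fix $o\in V$, and write $\varrho(z)=\varrho(z,o)$,
\[
B_r=\{z:\varrho(z)\le r\},\qquad
J(r)=\int\max\{r,\varrho(z)\}^{-q}\,d\mu(z),\qquad
\osc_Bu=\max_Bu-\min_Bu .
\]
\begin{thm}\label{reg}
Let $0<q<3$. There are $\alpha\in(0,1)$ and $C$, depending only on $q$, with the
following property. Suppose that $R>0$, $\varepsilon\ge0$ and
\begin{equation}\label{hyp}
\cL u(x)-\cL u(x')\le\varepsilon J(R)\quad
\text{whenever }x,x'\in B_R\text{ and }u(x)>u(x').
\end{equation}
Then $\osc_{B_r}u\le C\{(r/R)^\alpha\osc_Vu+\varepsilon\}$ for all $r>0$.
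\end{thm}
Condition (\ref{hyp}) is one-sided so that it accommodates the $\ell_1$ term.

H\"older estimates for nonlocal operators go back to Bass and Levin (2002),
Silvestre (2006), Kassmann (2009) and Caffarelli, Chan and Vasseur (2011).
Erd\H os and Yau (2015) treated inverse square weights on nearly equally spaced
points of a line, and Chen, Kumagai and Wang (2019) treated metric spaces with a
doubling measure. The empirical measure of a design need have no such regularity,
and Theorem \ref{reg} requires none. We borrow from this literature the iteration
of De Giorgi (1957) and the reduction of oscillation by a barrier. The usual
source of gain in the iteration is a Sobolev inequality, which is not available
here. We obtain the gain from the energy of a cutoff function adapted to $\mu$.

\subsection{The grouping effect of AdaCnet}
Let $\hat{\bb}$ be the Cnet estimator. The AdaCnet estimator $\tilde{\bb}$ solves
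(\ref{est}) with $\kappa=1$, the same $\lambda_2$, a parameter $\lambda_1^*>0$ in
place of $\lambda_1$, and weights computed from $\hat{\bb}$.

\begin{thm}\label{ada}
The following statements hold on every design.
\begin{enumerate}
\item[(a)] Let $\omega_j=\varpi(|\hat\beta_j|)$, where $\varpi\ge0$ has Lipschitz
constant $\ell$. Then $\tilde{\bb}$ satisfies (\ref{A1})--(\ref{A3}) with
$\|\by\|$ multiplied by $1+\ell\lambda_1^*/\{(p-3)\lambda_2\}$.
\item[(b)] Let $\omega_j=|\hat\beta_j|^{-\gamma}$ with $\gamma>0$. There are
$C,\alpha>0$, depending only on $\gamma$, such that
\begin{equation}\label{ada1}
|\tilde\beta_i-\tilde\beta_j|\le C\Lambda
\Big(\frac{\Lambda}{\max(|\hat\beta_i|,|\hat\beta_j|)}\Big)^{1/3}
(1-\rho_{ij})^\alpha
\end{equation}
and, if $\gamma>2$,
\begin{equation}\label{ada2}
|\tilde\beta_i-\tilde\beta_j|\le C\Lambda
\Big(1+\sqrt{\|\by\|\Lambda^\gamma/\lambda_1^*}\Big)(1-\rho_{ij})^\alpha .
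\end{equation}
\end{enumerate}
\end{thm}

\noindent{\bf Remark 4.} The adaptive form of (\ref{EM}) contains the factor
$\min(|\hat\beta_i|,|\hat\beta_j|)^{-\gamma-1}$. It says nothing when the first
step keeps only one of the two predictors. Both (\ref{ada1}) and (\ref{ada2})
cover that case, and (\ref{ada2}) does not involve the initial estimate. It
applies to the value $\gamma=3$ used by El Anbari and Mkhadri (2013).

\section{Least favourable designs}\label{designs}
Let $\xi(s)=(\cos s,\sin s)$ lie in a fixed plane of centered vectors, and let
$\bv=\xi(\pi/2)$. Given a design, let $\bb$ solve
\begin{equation}\label{lin}
\bQ\bb=\bX^t\bv .
\end{equation}
Then $\bb$ is the estimator (\ref{est}) for $\lambda_1=0$ and
$\by=\lambda_2\bv+\bX\bb$, with residual $\lambda_2\bv$. Lemma \ref{basic} gives
$\max_j|\beta_j|\le2^\kappa/p$, hence $\|\by\|\le\lambda_2+2^\kappa$. Letting
$\lambda_2\to\infty$, we obtain
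\begin{equation}\label{low}
\Omega_\kappa(t)\ge p\,|\beta_i-\beta_j|\qquad\text{if }1-\rho_{ij}\le t .
\end{equation}
Any fixed $\lambda_2\ge1$ loses only a constant factor. By continuity, the
examples persist for small $\lambda_1>0$.

It is convenient to allow repeated columns. We then constrain the copies to have
equal coefficients and omit the singular terms between them. To justify this,
replace each copy $\bx_k$ by $\bx_k\cos\phi+\mathbf f_k\sin\phi$, where the
$\mathbf f_k$ are centered, orthonormal and orthogonal to the plane. By
uniqueness the copies receive equal coefficients, so the singular terms vanish.
The remaining linear system is continuous in $\phi$ and strictly diagonally
dominant at $\phi=0$. Its solution therefore converges as $\phi\to0$.

\medskip
\noindent{\bf Design 1 (a polygon).} The columns are $\xi(j\pi/p)$,
$0\le j<p$. This design shows that Theorem \ref{cnet} is sharp.

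\medskip
\noindent{\bf Design 2 (nested groups).} For $1\le l\le L$ there are $M^{L-l}$
copies of each of $\xi(\theta^l)$ and $\xi(-\theta^l)$. Each level is pulled
apart by the levels outside it. For $\kappa>1/2$ and suitable $M$ and $\theta$,
the slope of the coefficients grows geometrically with $l$.

\medskip
\noindent{\bf Design 3 (two chains).} There are $M$ copies of each of
$\xi(\pm\pi/4)$. Two chains of $N$ equally spaced columns join these groups to
$\xi(s)$ and to $\xi(-s)$. For $\kappa\ge3/2$ and $N\ll M\ll N\log N$, each chain
carries the coefficient of its group all the way to its tip, however small $s$
is.

\medskip
\noindent{\bf Remark 5.} Theorem \ref{cnet} has no analogue for Weighted Fusion,
whose penalty is
$\sum_{i<j}w(\rho_{ij})(\beta_i-\mathrm{sgn}(\rho_{ij})\beta_j)^2$ with
$w(\rho)=|\rho|^\nu/(1-|\rho|)$ and $\nu>0$. Take the columns $\xi(s)$ and
$\xi(-s)$, with $0<s<\pi/4$, and $p-2$ copies of $\bv$. The analogue of
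(\ref{lin}) is nonsingular. It gives them the coefficients $b$, $-b$ and $c$,
where $2w(\sin s)(c-b)=1$ and $2w(\cos2s)\,b=\sin s+(p-2)/2$. Since $b$ grows
with $p$, no bound of the form $f(\rho_{ij})\|\by\|/\lambda_2$ is possible.

\section{Discussion}
The correlation based penalty does what it was designed to do: Cnet and AdaCnet
group correlated predictors on every design. A stronger tie between correlated
pairs does not, however, always give a stronger grouping effect, since it also
strengthens the pull of the other predictors. The most singular member of the
family that retains the Enet law is $\kappa=1/2$, with weights
$(1\mp\rho_{ij})^{-1/2}$. Oracle theory under a well conditioned design cannot
see this distinction, because there all the penalties $P_\kappa$ are within
constant factors of a ridge term. We have not proved new oracle results.

The two thresholds in Theorem \ref{phase} are exact, including their endpoints.
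We have not found the best power between them. The exponents that our proofs give
in Theorems \ref{phase}(b) and \ref{ada}(b) are very small, so for numerical use
one should prefer the explicit bounds. The best exponent for Cnet remains open.

\section{Proofs}
Put $q=2\kappa$ and $V=\{\pm\bx_1,\ldots,\pm\bx_p\}$. Define
$b(\pm\bx_j)=\pm\hat\beta_j$ and $\omega(\pm\bx_j)=\omega_j$, and let
\[
\cD b(x)=\sum_{z\in V,\,z\ne x}\frac{b(x)-b(z)}{\|x-z\|^q}.
\]
Since $\|\bx_i\mp\bx_j\|^2=2(1\mp\rho_{ij})$,
\begin{equation}\label{Q}
(\bQ\hat{\bb})_i=\sum_{j\ne i}\Big\{
\frac{\hat\beta_i-\hat\beta_j}{(1-\rho_{ij})^\kappa}
+\frac{\hat\beta_i+\hat\beta_j}{(1+\rho_{ij})^\kappa}\Big\}
=2^\kappa\{\cD b(\bx_i)-2^{1-q}b(\bx_i)\}.
\end{equation}
The last term removes the contribution of $z=-\bx_i$. At every $x\in V$ with a
finite weight, the optimality conditions for (\ref{est}) read
\begin{equation}\label{kkt}
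2^\kappa\lambda_2\{\cD b(x)-2^{1-q}b(x)\}
=x^t\res-\tfrac12\lambda_1\omega(x)\zeta(x).
\end{equation}
Here $\zeta(x)\in[-1,1]$ equals the sign of $b(x)$ if $b(x)\ne0$. In particular,
\begin{equation}\label{mono}
b(x)>b(x')\quad\Longrightarrow\quad\zeta(x)\ge\zeta(x').
\end{equation}

\begin{proof}[Proof of Lemma \ref{basic}]
Comparison with $\bb=0$ gives $\|\res\|\le\|\by\|$. Let $|\hat\beta_i|$ be
maximal. We may assume $\hat\beta_i>0$. The numerators in (\ref{Q}) are then
nonnegative and the denominators are at most $2^\kappa$, so
$(\bQ\hat{\bb})_i\ge2^{1-\kappa}(p-1)\hat\beta_i\ge2^{-\kappa}p\hat\beta_i$. By
(\ref{kkt}), $\lambda_2(\bQ\hat{\bb})_i\le\|\res\|$. This proves the bound on the
coefficients. Multiplying (\ref{kkt}) at $\bx_j$ by $\hat\beta_j$ and summing
over the nonzero coefficients gives
$\lambda_2P_\kappa(\hat{\bb})\le p\|\res\|\max_j|\hat\beta_j|$, which proves the
last bound.
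\end{proof}

Theorem \ref{cnet} follows from an identity that is special to inverse square
weights. It is in the spirit of Bochner's formula and of the symmetrization of
the Cauchy kernel by Melnikov (1995).

\begin{lem}\label{ident}
Let $q=2$, let $V$ be any finite subset of a Euclidean space, and let $b$ be any
function on $V$. Fix $o\in V$. For $z\ne o$ put
$I_z=\{b(z)-b(o)\}/\|z-o\|^2$ and $w_z=I_z(z-o)$. Then
\[
\sum_zI_z\{\cD b(z)-\cD b(o)\}
=\frac32\sum_zI_z^2+\sum_{\{z,z'\}}\frac{\|w_z-w_{z'}\|^2}{\|z-z'\|^2}
+\frac12\Big(\sum_zI_z\Big)^2,
\]
where the sums run over the points and the unordered pairs of $V\setminus\{o\}$.
\end{lem}
\begin{proof}
Expand $\|w_z-w_{z'}\|^2$ using
$2(z-o)^t(z'-o)=\|z-o\|^2+\|z'-o\|^2-\|z-z'\|^2$. This gives
\[
\|w_z-w_{z'}\|^2=(I_z-I_{z'})\{b(z)-b(z')\}+I_zI_{z'}\|z-z'\|^2 .
\]
Therefore
\begin{align*}
\sum_zI_z\cD b(z)&=\sum_zI_z^2
+\sum_{\{z,z'\}}\frac{(I_z-I_{z'})\{b(z)-b(z')\}}{\|z-z'\|^2}\\
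&=\sum_zI_z^2+\sum_{\{z,z'\}}\frac{\|w_z-w_{z'}\|^2}{\|z-z'\|^2}
-\frac12\Big\{\Big(\sum_zI_z\Big)^2-\sum_zI_z^2\Big\}.
\end{align*}
It remains to use $\cD b(o)=-\sum_zI_z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cnet}]
Fix $o\in V$, and put $I=\sum_zI_z^2$ and $W=\sum_z\|w_z\|^2$. The set
$V\setminus\{o\}$ consists of $-o$ and of $p-1$ pairs $\{z,-z\}$. Since
$(z-o)^t(-z-o)=0$, the vectors $w_z$ and $w_{-z}$ are orthogonal. The
Cauchy--Schwarz inequality over these $p$ groups gives $\|\sum_zw_z\|^2\le pW$.
As $\|z-z'\|\le2$, it follows that
\[
\sum_{\{z,z'\}}\frac{\|w_z-w_{z'}\|^2}{\|z-z'\|^2}
\ge\frac14\Big\{(2p-1)W-\Big\|\sum_zw_z\Big\|^2\Big\}\ge\frac{p-1}4W .
\]
On the other hand, (\ref{kkt}) shows that the left side of Lemma \ref{ident}
equals
\begin{equation}\label{rhs}
\frac W2+\frac1{2\lambda_2}\,\res^t\sum_zw_z
-\frac{\lambda_1}{4\lambda_2}\sum_zI_z\{\omega(z)\zeta(z)-\omega(o)\zeta(o)\}.
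\end{equation}
For unit weights the last sum is nonnegative by (\ref{mono}). Thus
\begin{equation}\label{master}
\frac32I+\frac{p-3}4W\le\frac{\|\by\|}{2\lambda_2}\sqrt{pW}.
\end{equation}
Dropping $I$, and then instead maximizing over $W$, we get
\begin{equation}\label{WI}
W\le\frac{4p\|\by\|^2}{(p-3)^2\lambda_2^2},\qquad
I\le\frac{p\|\by\|^2}{6(p-3)\lambda_2^2}.
\end{equation}
For $o=\bx_i$, the left sides of (\ref{A1}) and (\ref{A2}) are at most $4I$ and
$2W$. This proves both, and (\ref{A3}) follows.

For sharpness, take Design 1 and write $s_j=j\pi/p$. The vector $(\sin s_j)$ is
mapped by $\bQ$ to the vector with entries
\[
2\sum_{j\ne i}\frac{\sin s_i-\cos(s_j-s_i)\sin s_j}{\sin^2(s_j-s_i)}
=2\sum_{j\ne i}\{\sin s_i-\cos s_i\cot(s_j-s_i)\}=2(p-1)\sin s_i .
\]
So (\ref{lin}) has the solution $\beta_j=\sin s_j/\{2(p-1)\}$. At $i=0$ the left
side of (\ref{A1}) is
\[
\frac1{2(p-1)^2}\sum_{j=1}^{p-1}\cot^2\frac{j\pi}{2p}
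=\frac{2p-1}{6(p-1)}>\frac13 .
\]
Also $(\beta_1-\beta_0)/(1-\rho_{01})=\cot\{\pi/(2p)\}/\{2(p-1)\}\to1/\pi$ as
$p\to\infty$. Both claims follow, since $\|\by\|/\lambda_2\to1$ as
$\lambda_2\to\infty$.
\end{proof}

The next lemma is the main step towards Theorem \ref{reg}, whose notation it
uses.

\begin{lem}\label{barrier}
Let $0<q<3$, $r>0$ and $0<\epsilon\le1/2$. For $x\in B_r$ and $z\ne x$, let
$0\le k(x,z)\le\varrho(x,z)^{-q}$, with $k$ symmetric on $B_r\times B_r$. Put
$\cL_kf(x)=\sum_{z\ne x}k(x,z)\{f(x)-f(z)\}\mu(z)$. There is $g:V\to[0,1]$ such
that
\[
g=0\ \text{off }B_r,\qquad g\ge1-\epsilon\ \text{on }B_{r/4},\qquad
\cL_kg\le C_1\epsilon^{-2}J(r)\ \text{on }B_r ,
\]
where $C_1\ge1$ depends only on $q$.
\end{lem}
\begin{proof}
By rescaling $\varrho$ and $\mu$ we may assume $r=1$ and $J(1)=1$. Then
$\mu(B_1)\le1$. Set
\[
\vartheta=\max(q-2,0)<1,\qquad D=32^{1/(1-\vartheta)},\qquad
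C_1=\frac{2^{20}D}{1-\vartheta},\qquad\lambda=C_1\epsilon^{-2}.
\]
Let $h$ solve $\cL_kh+\lambda h=0$ on $B_1$, with $h=1$ off $B_1$. This system is
strictly diagonally dominant, and $0\le h\le1$ by the maximum principle. The
function $g=1-h$ satisfies $\cL_kg=\lambda h\le\lambda$. It remains to show that
$h\le\epsilon$ on $B_{1/4}$.

For $l\ge0$ put
\[
r_l=\tfrac14(1+2^{-l}),\quad t_l=\epsilon(1-2^{-l-1}),\quad
A_l=B_{r_l}\cap\{h>t_l\},\quad a_l=\mu(A_l).
\]
It suffices to prove $a_l\le D^{-l}$ for all $l$. This holds for $l=0$. Assume it
for all indices up to $l$, and let $\delta=2^{-l-4}=(r_l-r_{l+1})/2$.

\emph{Step 1: a cutoff adapted to $\mu$.} Let $m$ be the image of $\mu|_{B_1}$
under $z\mapsto\varrho(z)$, and write $|\cdot|$ for Lebesgue measure. Let $G$ be
the set of $s\in[r_{l+1},r_{l+1}+\delta]$ such that $m(T)\le4|T|/\delta$ for
every nondegenerate closed interval $T$ containing $s$. The uncentered
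Hardy--Littlewood inequality on the line says that the maximal function of $m$
exceeds $y$ on a set of measure at most $2m(\mathbb R)/y$. Hence
$|G|\ge\delta/2$. Define
\[
\eta(x)=|G\cap[\varrho(x),\infty)|\,/\,|G| .
\]
Then $\eta=1$ on $B_{r_{l+1}}$ and $\eta=0$ off $B_{r_l-\delta}$.

For $x,z\in B_1$, let $T_{xz}$ be the closed interval with endpoints $\varrho(x)$
and $\varrho(z)$, so that $|T_{xz}|\le\min\{1,\varrho(x,z)\}$. If
$\eta(x)\ne\eta(z)$, then $T_{xz}$ meets $G$, and therefore
\[
\frac{\{\eta(x)-\eta(z)\}^2}{\varrho(x,z)^q}
\le4\delta^{-2}|T_{xz}|^{-\vartheta}\le16\delta^{-3}m(T_{xz})^{-\vartheta}.
\]
For fixed $x$ we have $\mu\{z\in B_1:m(T_{xz})\le y\}\le2y$, as one sees by
taking the farthest such $\varrho(z)$ on each side of $\varrho(x)$. By
rearrangement,
\[
\int_{A_l}m(T_{xz})^{-\vartheta}d\mu(z)\le\int_0^{a_l}(y/2)^{-\vartheta}dy
\le\frac{2a_l^{1-\vartheta}}{1-\vartheta}.
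\]
This is where $q<3$ is needed. With the diagonal omitted from all double
integrals, we conclude that
\begin{equation}\label{cut}
\frac12\iint_{A_l\times A_l}\frac{\{\eta(x)-\eta(z)\}^2}{\varrho(x,z)^q}
\,d\mu\,d\mu\le\frac{16\delta^{-3}}{1-\vartheta}\,a_l^{2-\vartheta}.
\end{equation}

\emph{Step 2: an energy inequality.} Let $v=(h-t_l)_+\le1$. On $B_1\cap\{v>0\}$
we have $\cL_kv\le\cL_kh=-\lambda(v+t_l)$. Multiply by $\eta^2v$ and integrate:
\begin{equation}\label{cac}
\lambda\int\eta^2v^2d\mu+\lambda t_l\int\eta^2v\,d\mu
\le\iint k(x,z)\,\eta(x)^2v(x)\{v(z)-v(x)\}\,d\mu\,d\mu .
\end{equation}
Consider first $z\in B_{r_l}$. Symmetrize in $x$ and $z$, and use
\[
(v-v')(\eta^2v-\eta'^2v')=(\eta v-\eta'v')^2-vv'(\eta-\eta')^2 .
\]
This bounds that part of the right side of (\ref{cac}) by the left side of
(\ref{cut}).

Now let $z\notin B_{r_l}$. Only points with $v(z)>0$ and
$\varrho(x)\le r_l-\delta$ contribute positively. If
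$r_{j+1}<\varrho(z)\le r_j$ with $j<l$, then $z\in A_j$ and
$\varrho(x,z)\ge2^{-j-5}$. If $\varrho(z)>1/2$, then
$\varrho(x,z)\ge\max\{1,\varrho(z)\}/16$, because $\varrho(x)\le7/16$. By the
induction hypothesis, this part is at most
\[
\Big(2^{12}+\sum_{j<l}2^{3j+15}D^{-j}\Big)\int\eta^2v\,d\mu
\le2^{16}\int\eta^2v\,d\mu .
\]
Since $\lambda t_l\ge2^{16}$, the second term on the left of (\ref{cac}) absorbs
it.

\emph{Step 3: conclusion.} On $A_{l+1}$ we have $\eta=1$ and
$v\ge\epsilon2^{-l-2}$. Hence
\[
a_{l+1}\le\frac{2^{20}\,32^l}{(1-\vartheta)\lambda\epsilon^2}\,a_l^{2-\vartheta}
=D^{-1}32^la_l^{2-\vartheta}\le D^{-l-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
Write $O(s)=\osc_{B_s}u$ and $K=2^{14}$. Fix $r\le R$, and put
\[
J=J(r)\ge J(R),\qquad O=O(Kr),\qquad T=\sup_{s\ge Kr}\frac rs\,O(s).
\]
Subtract a constant from $u$ so that $|u|\le O/2$ on $B_{Kr}$.

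We first split off the part of the weights that is common to all $x\in B_r$.
Define
\[
\nu(z)=\begin{cases}
2^{-q}\max\{r,\varrho(z)\}^{-q},&z\in B_{Kr},\\
\varrho(z)^{-q},&z\notin B_{Kr},
\end{cases}
\qquad k(x,z)=\{\varrho(x,z)^{-q}-\nu(z)\}\mathbf 1_{z\in B_{Kr}}.
\]
The kernel $k$ is nonnegative by the triangle inequality. It is symmetric on
$B_r\times B_r$ because $\nu$ is constant on $B_r$. Put
$\lambda=\int\nu\,d\mu\ge J/8$ and $\Psi=\cL_ku+\lambda u$. For $x\in B_r$,
\[
\cL u(x)=\Psi(x)-\int\nu u\,d\mu
+\int_{V\setminus B_{Kr}}\{\varrho(x,z)^{-q}-\varrho(z)^{-q}\}\{u(x)-u(z)\}
\,d\mu(z).
\]
In the last integral, the mean value theorem bounds the first factor by
$48r\varrho(z)^{-q-1}$. The integral is thus at most $48TJ$ in absolute value.
By (\ref{hyp}),
\[
\Psi(x)-\Psi(x')\le E:=(\varepsilon+96T)J\qquad
\text{if }x,x'\in B_r,\ u(x)>0>u(x').
\]
Hence $\Psi\le E$ on $B_r\cap\{u>0\}$, or $\Psi\ge-E$ on $B_r\cap\{u<0\}$.
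Replacing $u$ by $-u$ if necessary, we assume the former.

Let $g$ be given by Lemma \ref{barrier} with $\epsilon=1/2$, and put
$\theta=1/(256C_1)$. If $u+\theta Og\le O/2$ on $B_{Kr}$, then
$O(r/4)\le(1-\theta/2)O$. Otherwise $u+\theta Og$ attains its maximum over
$B_{Kr}$ at a point $x\in B_r$ with $u(x)>O/4$. At that point
\[
0\le\cL_k(u+\theta Og)(x)\le E-\frac{\lambda O}4+4\theta C_1JO
\le E-\frac{JO}{64}.
\]
In both cases,
\begin{equation}\label{decay}
O(r/4)\le\max\{(1-\theta/2)\,O(Kr),\ 64\varepsilon+6144\,T\}.
\end{equation}

Choose $\alpha\in(0,1)$ so that $\sigma=(1-\theta/2)(4K)^\alpha<1$. We may assume
that $u$ is not constant. Put $\varphi(s)=(s/R)^\alpha\osc_Vu+\varepsilon$ and
$A=\sup_{s>0}O(s)/\varphi(s)$. This is finite, since $O(s)=0$ for small $s$. As
$\varphi(s)/s$ decreases, $T\le A\varphi(Kr)/K$. Moreover $6144/K<1/2$ and
$\varphi(Kr)\le(4K)^\alpha\varphi(r/4)$. So (\ref{decay}) gives
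$O(s)\le(\sigma A+64)\varphi(s)$ for $s\le R/4$. For $s>R/4$ we have
$O(s)\le4\varphi(s)$. Therefore $A\le64/(1-\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}(a)]
We maximize a difference quotient, as in the method of Ishii and Lions (1990).
Let $H=\max\{b(x)-b(x')\}/\|x-x'\|$ be attained at $(x,x')$, and put
$d=\|x-x'\|$. We show that $H\le6\Lambda$, which gives the upper bound. If $d>1$,
this follows from Lemma \ref{basic}. So let $d\le1$ and $H>0$.

For $z\ne x,x'$ put $a=\|x-z\|$ and $a'=\|x'-z\|$, and let
\[
T_z=\frac{b(x)-b(z)}{a^q}-\frac{b(x')-b(z)}{a'^q}.
\]
If $a\le a'$, then $(a/a')^q\ge a/a'$ because $q\le1$, and so
\[
T_z=\frac{Hd}{a^q}+\{b(x')-b(z)\}(a^{-q}-a'^{-q})
\ge\frac H{a^q}\{d-a'+a'(a/a')^q\}\ge\frac H{a^q}(d-a'+a).
\]
The case $a'\le a$ is symmetric. Hence $T_z\ge2^{-q}H(d-|a-a'|)\ge0$.

At least $p$ points $z\in V$ satisfy $z^t(x+x')\le0$, and they differ from $x$
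and $x'$. For them $a^2+a'^2\ge4$, so $(a+a')^2\ge8-d^2\ge7$. Since
$|a^2-a'^2|\le2d$, we get $|a-a'|\le2d/\sqrt7$.

Finally, $\cD b(x)-\cD b(x')=2Hd^{1-q}+\sum_zT_z$, and $2d^{1-q}\ge2^{1-q}d$.
Subtracting (\ref{kkt}) at $x$ and $x'$ and using (\ref{mono}), we obtain
\[
2^{-\kappa}\lambda_2\,pHd\,(1-2/\sqrt7)\le2^\kappa\lambda_2\sum_zT_z
\le d\,\|\by\| .
\]
Thus $H\le6\Lambda$.

For the lower bound, take the columns $\xi(\pm s)$ with $1-\cos2s=t$, together
with $p-2$ orthonormal columns orthogonal to the plane. The solution of
(\ref{lin}) is $(\beta,-\beta,0,\ldots,0)$, where
$2\beta(t^{-\kappa}+p-2)=\sin s$. So $2p\beta\to\sin s=\sqrt{t/2}$ as
$p\to\infty$, and (\ref{low}) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}(b)]
\emph{Upper bound.} We allow general weights, for later use. Give $V$ the
Euclidean metric and the uniform probability $\mu$. Put $u=b/\Lambda$ and
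$\tau=\lambda_1\omega/(2\|\by\|)$. Then $|u|\le2^\kappa$, and (\ref{kkt}) becomes
\begin{equation}\label{norm}
\cL u(x)=\frac{2^{-q}u(x)}p
+2^{-\kappa-1}\Big\{\frac{x^t\res}{\|\by\|}-\tau(x)\zeta(x)\Big\}.
\end{equation}
Let $o=\bx_i$, $d=\|\bx_i-\bx_j\|$ and $\Delta=|u(\bx_i)-u(\bx_j)|$. Since $u$ is
bounded, we may assume $d\le1$. Take $R=\sqrt d$, and suppose that $\tau$ is
finite on $B_R$. By (\ref{norm}) and (\ref{mono}), condition (\ref{hyp}) holds
with $\varepsilon J(R)=2/p+R+\osc_{B_R}\tau$. As $J(R)\ge2^{-q}$, Theorem
\ref{reg} gives
\[
\Delta\le C\{d^{\alpha/2}+1/p+\osc_{B_R}\tau/J(R)\}.
\]
If $p\ge d^{-1/4}$, then $1/p\le d^{1/4}$. Otherwise Lemma \ref{basic} gives
$\Delta\le pd^\kappa\le d^{1/4}$. With $\alpha_0=\min(\alpha/2,1/4)$, we conclude
that
\begin{equation}\label{hold}
\Delta\le C\{d^{\alpha_0}+\osc_{B_R}\tau/J(R)\}.
\end{equation}
For unit weights $\tau$ is constant, and we may take $\alpha_1=\alpha_0/2$.

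\emph{Lower bound.} Put $a=q^{1/3}>1$. Take Design 2 with a large integer $M$,
$\theta=(aM)^{-1/q}$, $s_l=\theta^l$ and multiplicities $n_l=M^{L-l}$. By
symmetry, the solution of (\ref{lin}) equals $\pm b_l$ at $\xi(\pm s_l)$. Write
$k(s)=|2\sin(s/2)|^{-q}$ and $\bar k(s)=|2\cos(s/2)|^{-q}$, and for $m\ne l$ put
\begin{align*}
S_{lm}&=(k+\bar k)(s_l-s_m)+(k+\bar k)(s_l+s_m),\\
A_{lm}&=(k-\bar k)(s_l-s_m)-(k-\bar k)(s_l+s_m).
\end{align*}
Then (\ref{lin}) reads
\begin{align*}
D_lb_l&=2^{-\kappa}\sin s_l+\sum_{m\ne l}n_mA_{lm}b_m,\\
D_l&=\sum_{m\ne l}n_mS_{lm}+2n_lk(2s_l)+2(n_l-1)\bar k(0).
\end{align*}
The function $k-\bar k$ is even and decreases on $(0,\pi)$, so
$0<A_{lm}<S_{lm}$. The Neumann series of this system therefore shows that every
$b_l$ is positive.

Put $c_l=n_ls_l^{-q}=M^La^l$ and $\Sigma_l=\sum_{m\le l}c_m$. As $M\to\infty$,
uniformly in $l$, $m$ and $L$,
\[
S_{lm}=\{2+o(1)\}\max(s_l,s_m)^{-q},\qquad
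A_{lm}\ge\{2q-o(1)\}\,s_ls_m^{-q-1}\quad\text{for }m<l .
\]
The second estimate is the mean value theorem applied to $k$, since $\bar k$
contributes positively to $A_{lm}$. As $\sum_{m>l}n_m\le n_l/(M-1)$, we also have
$D_l\le\{2+o(1)\}\Sigma_l$.

Let $g_l=b_l/s_l$ and $G_l=\sum_{m\le l}c_mg_m$, with $G_0=0$. Drop the terms
with $m>l$ from the right side of the system. Since $q>a^2$, we can fix $M$,
independently of $L$, so that
\[
\Sigma_l\,g_l\ge2^{-\kappa}/3+a^2G_{l-1},\qquad1\le l\le L .
\]
Thus $G_1\ge2^{-\kappa}/3$. As $\Sigma_l\le c_la/(a-1)$, we get
$c_lg_l\ge a(a-1)G_{l-1}$. Hence $G_l\ge a\varsigma G_{l-1}$, where
$\varsigma=a+a^{-1}-1>1$. It follows that $g_L\ge c\,\varsigma^LM^{-L}$ for
$L\ge2$, with $c>0$ independent of $L$. Since $p\ge2M^{L-1}$,
\[
p\,b_L\ge c'\varsigma^Ls_L=c's_L^{1-\delta},\qquad
\delta=\frac{\log\varsigma}{\log(1/\theta)}>0 .
\]
The two innermost columns satisfy $1-\rho\le2s_L^2$. By (\ref{low}) and the
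monotonicity of $\Omega_\kappa$, the lower bound holds with
$\alpha_2=(1-\delta)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}(c)]
We need the following inequality. For real $h_0,\ldots,h_N$ and $N\ge4$,
\begin{equation}\label{chain}
(h_N-h_0)^2\le\frac{CN}{\log N}\,\mathcal H,\qquad
\mathcal H=\sum_{l<m}\frac{(h_m-h_l)^2}{(m-l)^3}.
\end{equation}
To prove it, put $\Delta=|h_N-h_0|$ and $K=\lfloor\sqrt N\rfloor$. The terms with
$m=l+1$ show that $|h_m-h_l|\le\sqrt{K\mathcal H}$ for $|m-l|\le K$. If
$\Delta\le4\sqrt{K\mathcal H}$, we are done. Otherwise, for $1\le k\le K$,
telescoping gives $|\sum_{l=0}^{N-k}(h_{l+k}-h_l)|\ge k\Delta/2$. By the
Cauchy--Schwarz inequality, $\sum_l(h_{l+k}-h_l)^2\ge k^2\Delta^2/(4N)$. Dividing
by $k^3$ and summing over $k$ proves (\ref{chain}).

Fix $s\in(0,\pi/4)$ with $1-\cos2s\le t$. Take Design 3, with one column at each
of $\xi(\pm s_l)$ for $0\le l<N$ and $M$ copies of each of $\xi(\pm s_N)$, where
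\[
s_l=s+\frac lN\Big(\frac\pi4-s\Big),\qquad M=\lceil N\sqrt{\log N}\rceil,\qquad
p=2(M+N).
\]
Let $N\to\infty$. The constants below may depend on $s$ and $\kappa$.

Let $\bb$ solve (\ref{lin}), and let $\bb^\circ$ equal $\pm b^\circ$ at every
$\xi(\pm s_l)$. At a copy of $\xi(\pi/4)$, formula (\ref{Q}) gives
$(\bQ\bb^\circ)_i=pb^\circ\{1+2^{-\kappa}+o(1)\}$. We choose $b^\circ$ so that
$\bX^t\bv-\bQ\bb^\circ$ vanishes on both groups. Then
\[
pb^\circ\to\frac1{\sqrt2\,(1+2^{-\kappa})}>\frac12 .
\]
On the $2N$ remaining columns this vector is $O(1)$, because $\bb^\circ$ is
constant on each side and the two sides are at an angle of at least $2s$. The
entries of $\mathbf h=\bb-\bb^\circ$ are $O(1/p)$. Consequently
\[
P_\kappa(\mathbf h)=\mathbf h^t(\bX^t\bv-\bQ\bb^\circ)=O(N/p).
\]

Write $h_l$ for the entry of $\mathbf h$ at $\xi(s_l)$. By (\ref{gap}),
$Mh_N^2=O(N/p^2)$, so $ph_N\to0$. For $l<m$, the columns $\xi(s_l)$ and
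$\xi(s_m)$ satisfy $1-\rho\le(m-l)^2/N^2\le1$. Since $\kappa\ge3/2$, this gives
$P_\kappa(\mathbf h)\ge N^3\mathcal H$. By (\ref{chain}),
\[
p^2(h_N-h_0)^2=O\Big(\frac p{N\log N}\Big)\to0 .
\]
Thus $ph_0\to0$. For large $N$ the coefficient at $\xi(s)$ exceeds $1/(2p)$, and
by symmetry the coefficient at $\xi(-s)$ is its negative. Taking $\lambda_2$
large, as in Section \ref{designs}, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ada}]
Here $b$, $u$, $\tau$ and $W$ refer to $\tilde{\bb}$. A superscript $0$ marks the
same quantities for $\hat{\bb}$.

(a) By (\ref{mono}),
\[
I_z\{\omega(z)\zeta(z)-\omega(o)\zeta(o)\}\ge-|I_z|\,|\omega(z)-\omega(o)|
\ge-\ell\,\|w_z\|\,\|w_z^0\| .
\]
The last term of (\ref{rhs}) is thus at most
$\ell\lambda_1^*\sqrt{WW^0}/(4\lambda_2)$. Bounding $W^0$ by (\ref{WI}) gives
(\ref{master}) with $\|\by\|$ multiplied by the stated factor.

(b) Keep the notation $o$, $d$, $R=\sqrt d$ and $\Delta$ of (\ref{hold}), and put
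$J=J(R)\ge1/4$. Since $|u|\le2$ and $|u^0|\le2$, we may assume $d\le1/16$. Then
$\bx_j\in B_{R/4}$.

We first bound the oscillation of $u^0$. For $x\in B_R$ we have
$\|z-x\|\le2\max\{R,\varrho(z)\}$. So (\ref{WI}), applied with base point $x$,
gives
\[
\int\frac{\{u^0(z)-u^0(x)\}^2}{\max\{R,\varrho(z)\}^2}\,d\mu(z)
\le\frac{8p^2}{(p-3)^2}\le128 .
\]
The triangle inequality in this weighted $L^2$ space yields
$\osc_{B_R}u^0\le23J^{-1/2}$. Together with Theorem \ref{phase}(b), this gives
\[
\osc_{B_R}u^0\le\delta:=\min\{Cd^{\alpha_0/2},\,23J^{-1/2}\}.
\]
Let $m=\max_{B_R}|u^0|$. If $m=0$, then $\tilde\beta_i=\tilde\beta_j=0$.
Otherwise put
\[
\tau_0=\frac{\lambda_1^*}{2\|\by\|\Lambda^\gamma},\qquad
A=\min_{B_R}\tau=\tau_0m^{-\gamma}.
\]

Next we show that large weights make $u$ small:
\begin{equation}\label{absorb}
\Delta\le2\max_{B_{R/4}}|u|\le C\sqrt{J/A}.
\end{equation}
Take $g$ from Lemma \ref{barrier} with $r=R$ and $k=\varrho^{-2}$. If the maximum
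of $u+2g$ exceeds $2$, it is attained at some $x\in B_R$ with $u(x)>0$. The
weight at $x$ is then finite, and (\ref{norm}) gives
\[
0\le\cL(u+2g)(x)\le1-A/4+2C_1\epsilon^{-2}J .
\]
This is impossible when $\epsilon^2=16C_1J/A\le1/4$. In that case
$u\le2(1-g)\le2\epsilon$ on $B_{R/4}$, and the same argument applies to $-u$. If
$16C_1J/A>1/4$, then (\ref{absorb}) follows from $|u|\le2$.

If $m\ge2\delta$, then $\tau$ is finite on $B_R$ and
\[
\osc_{B_R}\tau\le A\{(1-\delta/m)^{-\gamma}-1\}\le CA\delta/m .
\]
Insert this in (\ref{hold}) and compare with (\ref{absorb}). Since
$\min(Z^{-1/2},Z\delta/m)\le(\delta/m)^{1/3}$ for $Z=A/J$, we get
\begin{equation}\label{third}
\Delta\le C\{d^{\alpha_0}+(\delta/m)^{1/3}\}.
\end{equation}
For $m<2\delta$ this bound holds trivially. As
$\max(|\hat\beta_i|,|\hat\beta_j|)/\Lambda\le m\le2$, it proves (\ref{ada1}).

Finally let $\gamma>2$, and put $\chi=(\gamma+2)/(2\gamma)<1$. If
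$m\ge\delta^\chi$, then (\ref{third}) gives
$\Delta\le C\{d^{\alpha_0}+\delta^{(1-\chi)/3}\}$. If $m<\delta^\chi$, then
(\ref{absorb}) and $J\le(23/\delta)^2$ give
\[
\Delta\le C\tau_0^{-1/2}m^{\gamma/2}/\delta
\le C\tau_0^{-1/2}\delta^{(\gamma-2)/4}.
\]
Since $\delta\le Cd^{\alpha_0/2}$, both cases imply (\ref{ada2}).
\end{proof}

\section*{References}
\begin{small}
\begin{description}
\item[]Bass, R. F. and Levin, D. A. (2002). Harnack inequalities for jump
processes. \emph{Potential Anal.} 17.
\item[]Bondell, H. D. and Reich, B. J. (2008). Simultaneous regression shrinkage,
variable selection, and supervised clustering of predictors with OSCAR.
\emph{Biometrics} 64.
\item[]Caffarelli, L., Chan, C. H. and Vasseur, A. (2011). Regularity theory for
parabolic nonlinear integral operators. \emph{J. Amer. Math. Soc.} 24.
\item[]Chen, Z.-Q., Kumagai, T. and Wang, J. (2019). Elliptic Harnack
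inequalities for symmetric non-local Dirichlet forms. \emph{J. Math. Pures
Appl.} 125.
\item[]Daye, Z. J. and Jeng, X. J. (2009). Shrinkage and model selection with
correlated variables via weighted fusion. \emph{Comput. Statist. Data Anal.} 53.
\item[]De Giorgi, E. (1957). Sulla differenziabilit\`a e l'analiticit\`a delle
estremali degli integrali multipli regolari. \emph{Mem. Accad. Sci. Torino} 3.
\item[]El Anbari, M. and Mkhadri, A. (2008). Penalized regression combining the
$L_1$ norm and a correlation based penalty. INRIA research report.
\item[]El Anbari, M. and Mkhadri, A. (2013). The adaptive Gril estimator with a
diverging number of parameters. arXiv:1302.6390.
\item[]Erd\H os, L. and Yau, H.-T. (2015). Gap universality of generalized Wigner
and $\beta$-ensembles. \emph{J. Eur. Math. Soc.} 17.
\item[]Huang, J., Ma, S., Li, H. and Zhang, C.-H. (2011). The sparse Laplacian
shrinkage estimator for high-dimensional regression. \emph{Ann. Statist.} 39.
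\item[]Ishii, H. and Lions, P.-L. (1990). Viscosity solutions of fully nonlinear
second-order elliptic partial differential equations. \emph{J. Differential
Equations} 83.
\item[]Kassmann, M. (2009). A priori estimates for integro-differential operators
with measurable kernels. \emph{Calc. Var. Partial Differential Equations} 34.
\item[]Li, C. and Li, H. (2008). Network-constrained regularization and variable
selection for analysis of genomic data. \emph{Bioinformatics} 24.
\item[]Melnikov, M. S. (1995). Analytic capacity: discrete approach and curvature
of measure. \emph{Sb. Math.} 186.
\item[]Silvestre, L. (2006). H\"older estimates for solutions of
integro-differential equations like the fractional Laplace. \emph{Indiana Univ.
Math. J.} 55.
\item[]Tibshirani, R. (1996). Regression shrinkage and selection via the lasso.
\emph{J. Roy. Statist. Soc. B} 58.
\item[]Tomo, Y. (2024). A note on estimation error bound and grouping effect of
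Transfer Elastic Net. arXiv:2412.01010.
\item[]Tutz, G. and Ulbricht, J. (2009). Penalized regression with
correlation-based penalty. \emph{Stat. Comput.} 19.
\item[]Zhang, H. and Jia, J. (2017). Elastic-net regularized high-dimensional
negative binomial regression: consistency and weak signals detection.
arXiv:1712.03412.
\item[]Zhou, D.-X. (2013). On grouping effect of elastic net. \emph{Statist.
Probab. Lett.} 83.
\item[]Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J.
Amer. Statist. Assoc.} 101.
\item[]Zou, H. and Hastie, T. (2005). Regularization and variable selection via
the elastic net. \emph{J. Roy. Statist. Soc. B} 67.
\item[]Zou, H. and Zhang, H. H. (2009). On the adaptive elastic-net with a
diverging number of parameters. \emph{Ann. Statist.} 37.
\item[]Zwald, L. and Lambert-Lacroix, S. (2012). The BerHu penalty and the
grouped effect. arXiv:1207.6868.
\end{description}
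\end{small}
\end{document}
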